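# Finding Zeros of Smooth Strongly Duplomonotone Mappings: the Optimal Deterministic Exponent 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function and gradient evaluations are needed to find an approximate zero of a strongly duplomonotone mapping $h$ with modulus $\sigma$ and $L$-Lipschitz gradient. Level sets may be unbounded. Put $K=L\|h(x_0)\|/\sigma^2$. We present a Levenberg–Marquardt predictor–corrector method which, given $\sigma$ and $L$, needs $\mathcal O(K^{3/5})$ evaluations before converging quadratically. We then prove that, in high dimension, every deterministic method needs at least a constant times $K^{3/5}$ evaluations to halve the residual. The lower bound also covers randomised methods confined to a large ball, and both bounds extend to a Hölderian form of duplomonotonicity. If the gradient is also bounded by $\kappa\sigma$, the deterministic cost of halving the residual is $\min\{K^{3/5},(K\kappa^2)^{1/3},\kappa^2\}$, up to an arbitrarily small loss in the exponent.

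## 1 Introduction

Let $h:\mathbb R^m\to\mathbb R^m$ be continuously differentiable. We are concerned with the nonlinear system
$$h(x)=0,\qquad x\in\mathbb R^m,\tag{1}$$
whose solution set is denoted by $\Omega$. We write $\nabla h$ for the transposed Jacobian, $\psi:=\frac12\|h\|^2$ for the merit function, and $\mathcal L(x_0):=\{x:\|h(x)\|\le\|h(x_0)\|\}$. Norms are Euclidean or spectral.

Aragón Artacho and Fleming [2], motivated by biochemical reaction networks, call $h$ *strongly duplomonotone* with modulus $\sigma>0$ if, for some $\bar\tau>0$,
$$(h(x)-h(x-\tau h(x)))^Th(x)\ge\sigma\tau\|h(x)\|^2,\qquad\forall x\in\mathbb R^m,\ \tau\in\,]0,\bar\tau].\tag{2}$$
The mapping is *strictly duplomonotone* if the left-hand side is positive whenever $h(x)\ne0$. Such mappings need not be monotone and may have non-isolated zeros. Letting $\tau\to0$ in (2) gives
$$h(x)^T\nabla h(x)h(x)\ge\sigma\|h(x)\|^2.\tag{3}$$
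Conversely, if $\nabla h$ is bounded, then (3) on $\mathbb R^m$ implies (2) with modulus $\sigma/2$ and a small $\bar\tau$; see Section 4.

Ahookhosh, Fleming and Vuong [1] proposed two globalised Levenberg–Marquardt methods for Hölder metrically subregular mappings with Lipschitz gradient. In general these methods only find stationary points of $\psi$. Theorem 4.2 of [1] singles out strict duplomonotonicity as a condition under which they solve (1), but gives no rate.

That theorem in fact needs a quantitative hypothesis such as (3). The mapping $h(x)=1+x-\sin x$ is strictly increasing and satisfies assumptions (A1)–(A3) of [1], yet every Levenberg–Marquardt direction vanishes at the non-solution $x_0=0$.

### 1.1 Motivation and contribution

We ask how fast any method can be in this setting. To include Hölder metric subregularity of every order $\delta\in\,]0,1]$, we assume:

**(H1)** $\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^m$, where $L>0$;

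**(H2)** $h(x)^T\nabla h(x)h(x)\ge\sigma\|h(x)\|^{3-\delta}$ for all $x\in\mathcal L(x_0)$.

The case $\delta=1$ is (3). The difficulty of the problem at residual level $r$ is measured by
$$K(r):=Lr^{2\delta-1}/\sigma^2.$$

For $\delta=1$ and $K=K(\|h(x_0)\|)$, the best earlier bounds known to us are the following.

- Inequality (3) implies the Polyak–Łojasiewicz inequality $\|\nabla\psi\|\ge\sigma\|h\|$. Under the latter, Nesterov's modified Gauss–Newton method [11] reaches its quadratic phase in $\mathcal O(K)$ steps. Yudin and Gasnikov [12] prove this bound and show that it is optimal for Gauss–Newton-type methods on the Polyak–Łojasiewicz class.
- If $\|\nabla h\|\le\kappa\sigma$, forward steps as in [2] halve the residual in $\mathcal O(\kappa^2)$ evaluations.
- For monotone problems, the classical second-order exponent $2/3$ of [9] was recently lowered to $2/5$, which is optimal up to logarithms [7, 13]. Those results require monotonicity.

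We show that the exact exponent for (3) is $3/5$. Theorem 2.3 gives a method attaining it, with no bound on $\nabla h$. Theorem 3.2 shows that no deterministic method does better in high dimension. For $\delta<1/2$, the same theorems give the worst-case order $\varepsilon^{-3(1-2\delta)/5}$ for reaching $\|h\|\le\varepsilon$. By comparison, (H2) gives the Łojasiewicz exponent $1-\delta/2$, for which [1, Theorem 3.7] yields $\mathcal O(\varepsilon^{-2(1-\delta)})$.

Unlike [1], we do not assume bounded level sets. Our hard mappings have bounded gradients, but their level sets are unbounded.

Section 2 presents the method, and Section 3 proves the lower bound. Section 4 adds a bound on the gradient. Section 5 lists what remains open.

## 2 Levenberg–Marquardt predictor–corrector method

By (H2), the residual decreases along the flow $\dot x=-h(x)$. Our method follows a regularised version of this flow and then corrects the error.

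The *corrector* is Nesterov's step [11],
$$T(x):=\arg\min_y\Big\{\|h(x)+\nabla h(x)^T(y-x)\|+\tfrac L2\|y-x\|^2\Big\},$$
which is a Levenberg–Marquardt step with an implicitly chosen parameter.

For the *predictor*, fix $\tau>0$ and set $J:=\nabla h(x)^T$ and $A:=(I+\tau^2JJ^T)^{-1}$. Define
$$P_\tau(x):=x+d(\tau),\qquad\text{where}\quad \dot d=-A(h(x)+Jd),\quad d(0)=0.\tag{4}$$
The vector $A(h(x)+Jd)$ is the linearised residual left by a Levenberg–Marquardt step from $x+d$ with parameter $\mu=\tau^{-2}$. Equation (4) is linear, so it is solved by a matrix function, as in exponential integrators [5]:
$$d(\tau)=-\tau\sum_{j\ge0}\frac{(-\tau AJ)^j}{(j+1)!}\,Ah(x).$$

> **Algorithm 1: LMPC** (Levenberg–Marquardt Predictor–Corrector algorithm)
>
> **Input:** $x_0$, $L$, $\sigma$, $\delta$, $\varepsilon>0$. Set $k:=0$.
>
> **While** $r_k:=\|h(x_k)\|>\varepsilon$:
> 1. Set $K_k:=K(r_k)$, $\mu_k:=25Lr_k\max\{1,K_k\}^{1/5}$ and $\tau_k:=\mu_k^{-1/2}$.
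> 2. If $K_k>\delta^2/2$, set $x_{k+1}:=T(P_{\tau_k}(x_k))$. Otherwise set $x_{k+1}:=T(x_k)$.
> 3. Set $k:=k+1$.

Each iteration evaluates $(h,\nabla h)$ at most twice. We begin with two basic estimates, the second of which is from [11].

**Proposition 2.1.** *Let (H1) and (H2) hold. Then:*

*(i) the solution of $\dot z=-h(z)$ with $z(0)=x\in\mathcal L(x_0)$ stays in $\mathcal L(x_0)$ and converges to a zero, and $\sigma\delta\,\mathrm{dist}(x,\Omega)\le\|h(x)\|^\delta$;*

*(ii) $\|h(T(x))\|\le\|h(y)\|+L\|y-x\|^2$ for all $x,y\in\mathbb R^m$.*

*Proof.* Suppose $h(x)\neq0$. By (H2), $r(t):=\|h(z(t))\|$ satisfies $\dot r\le-\sigma r^{2-\delta}<0$ on $\mathcal L(x_0)\setminus\Omega$. The trajectory therefore stays in $\mathcal L(x_0)$, has bounded speed, and exists for all $t\ge0$. Moreover, $r\to0$ and $\frac{d}{dt}r^\delta\le-\sigma\delta\|\dot z\|$. Its length is thus at most $\|h(x)\|^\delta/(\sigma\delta)$, which proves Assertion (i).

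By (H1), the function minimised by $T(x)$ lies between $\|h(y)\|$ and $\|h(y)\|+L\|y-x\|^2$. This gives Assertion (ii). ∎

The next proposition shows that the error of a corrected step is of sixth order in $\tau$, however large $\nabla h$ is. Its proof uses the Moreau envelope as a Lyapunov function, a device familiar from [4].

**Proposition 2.2.** *Let (H1) and (H2) hold, and let $x\in\mathcal L(x_0)$, $r:=\|h(x)\|>0$ and $\zeta:=L\tau^2r\le1/25$. Then*
$$\|h(T(P_\tau(x)))\|\le r\,\max\Big\{0.94,\ 1-\frac{\tau\sigma r^{1-\delta}}{16}+32\zeta^3\Big\}.\tag{5}$$

*Proof.* Write $\hat x:=P_\tau(x)$. The singular value decomposition gives $\|A\|\le1$ and $\|AJ\|\le1/(2\tau)$. Hence
$$\|\hat x-x\|\le2(\sqrt e-1)\tau r\le1.3\,\tau r.$$

Define
$$\Psi(z):=\min_y\{\|h(y)\|^2+\tau^{-2}\|y-z\|^2\}.$$
Take a large integer $n$ with $1/n\le\tau\sigma(r/2)^{1-\delta}$. Starting from $z_0:=x$, let $y_i$ be any minimiser defining $\Psi(z_i)$, and put
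$$f_i:=h(y_i),\qquad z_{i+1}:=z_i-\tfrac\tau nf_i.$$
The optimality condition for $y_i$ reads
$$z_i-y_i=\tau^2\nabla h(y_i)f_i.\tag{6}$$

We have $\Psi(z_0)\le r^2$. Suppose that $\Psi(z_i)\le r^2$ and $\|f_i\|>r/2$. Then $y_i\in\mathcal L(x_0)$. Using $y_i$ as a trial point for $\Psi(z_{i+1})$, together with (6) and (H2), we obtain
$$\Psi(z_{i+1})\le\Psi(z_i)-\frac{2\tau\sigma}n\|f_i\|^{3-\delta}+\frac{\|f_i\|^2}{n^2}\le\Psi(z_i)-\frac{\tau\sigma r^{3-\delta}}{8n}.\tag{7}$$
Consequently, for every $i\le n$ up to and including the first index with $\|f_i\|\le r/2$,
$$\|f_i\|\le r,\qquad\|y_i-z_i\|\le\tau r,\qquad\|z_i-x\|\le\tau r.\tag{8}$$

If such an index exists, then $\|y_i-\hat x\|\le3.3\,\tau r$. Proposition 2.1(ii) then gives $\|h(T(\hat x))\|\le r/2+11\zeta r\le0.94\,r$, and (5) holds. We may therefore assume that (8) holds for all $i\le n$ and that
$$\|f_n\|^2+\tau^{-2}\|y_n-z_n\|^2\le r^2-\tau\sigma r^{3-\delta}/8.\tag{9}$$

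We now compare $z_n$ with $\hat x$. By (H1) and (8),
$$f_i=h(x)+J(y_i-x)+e_i,\qquad\nabla h(y_i)=J^T+E_i,$$
where $\|e_i\|\le2L\tau^2r^2$ and $\|E_i\|\le2L\tau r$. Eliminating $y_i$ by (6) yields
$$f_i=A(h(x)+J(z_i-x))+Ae_i-\tau^2AJE_if_i.$$
The last two terms together have norm at most $3L\tau^2r^2$.

Let $d_i$ be the Euler iterates for (4) with step $\tau/n$. The errors $\epsilon_i:=\|z_i-x-d_i\|$ satisfy
$$\epsilon_0=0,\qquad\epsilon_{i+1}\le\Big(1+\frac1{2n}\Big)\epsilon_i+\frac{3L\tau^3r^2}n.$$
Thus $\epsilon_n\le6(\sqrt e-1)L\tau^3r^2\le3.9L\tau^3r^2$. Since $d_n\to d(\tau)$ as $n\to\infty$, we may choose $n$ so that $\|z_n-\hat x\|\le4L\tau^3r^2$. Proposition 2.1(ii) with $y=y_n$ now gives
$$\|h(T(\hat x))\|\le\|f_n\|+2L\|y_n-z_n\|^2+32\zeta^3r.$$
Finally, by (9),
$$\|f_n\|\le\frac{r^2+\|f_n\|^2}{2r}\le r-\frac{\tau\sigma r^{2-\delta}}{16}-\frac{\|y_n-z_n\|^2}{2\tau^2r}.$$
Since $2L\le1/(2\tau^2r)$, the last two inequalities prove (5). ∎

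Balancing the two terms in (5) leads to our first main result.

**Theorem 2.3.** *Let (H1) and (H2) hold, and let $0<\varepsilon\le r_0/2$. Then the number of evaluations that LMPC needs to reach $\|h(x_k)\|\le\varepsilon$ is at most a constant depending only on $\delta$ times*

*(i) $K(r_0)^{3/5}+\log\log(4r_0/\varepsilon)$, if $\delta>1/2$;*

*(ii) $(1+(L/\sigma^2)^{3/5})\log(r_0/\varepsilon)$, if $\delta=1/2$;*

*(iii) $K(\varepsilon)^{3/5}+\log(r_0/\varepsilon)$, if $\delta<1/2$.*

*Proof.* Let $x_k\in\mathcal L(x_0)$ and $\bar K_k:=\max\{1,K_k\}$. If $K_k>\delta^2/2$, then
$$\zeta=\bar K_k^{-1/5}/25,\qquad\tau_k\sigma r_k^{1-\delta}=\sqrt{\zeta/K_k}\ge\bar K_k^{-3/5}/5.$$
As $1/80-32/25^3>1/100$, inequality (5) gives
$$r_{k+1}\le(1-\bar K_k^{-3/5}/100)\,r_k.\tag{10}$$
If $K_k\le\delta^2/2$, Proposition 2.1 gives
$$r_{k+1}\le L\,\mathrm{dist}(x_k,\Omega)^2\le(K_k/\delta^2)\,r_k\le r_k/2.\tag{11}$$
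In particular, all iterates lie in $\mathcal L(x_0)$.

The function $K$ varies by a factor of at most two on $]\rho/2,\rho]$. By (10) and (11), only $\mathcal O(1+K(\rho)^{3/5})$ residuals $r_k$ lie in this interval. Summing over $\rho=2^{-j}r_0>\varepsilon$ proves Assertions (ii) and (iii).

If $\delta>1/2$, the same sum over the levels with $K(\rho)>\delta^2/2$ is $\mathcal O(K(r_0)^{3/5})$. Afterwards, (11) implies $K_{k+1}/\delta^2\le(K_k/\delta^2)^{2\delta}$. After $j$ further iterations, the contraction factor in (11) is at most $2^{-(2\delta)^j}$. This proves Assertion (i). ∎

## 3 Lower complexity bounds

A *method* chooses each query point from the values of $(h,\nabla h)$ at its earlier queries. Its output counts as a query, and no span condition is imposed.

The flow of our hard mapping travels along a known axis, which is divided into unit *cells*. In each cell it is displaced in a hidden direction. A method that misses this displacement loses the decrease of the residual belonging to that cell. Hiding orthogonal directions is a classical technique [10, 3], as is placing perturbations between the sample points of a differential equation solver [8]. The difficulty here is to preserve (3) on the whole space.

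Fix a smooth nondecreasing function $S$ with $S=0$ on $]-\infty,\frac14]$ and $S=1$ on $[\frac34,\infty[$. Let $c_0:=\max(S'+|S''|)\ge2$ and
$$X(y):=\lfloor y\rfloor+S(y-\lfloor y\rfloor),\qquad E(y):=X(y)-y,\qquad\Gamma_j(s):=S(j-|s|)\quad(j=1,2,3).$$
These functions are smooth, with $|E|\le1$ and $E'\ge-1$.

The construction takes the following data:

- numbers $0<b\le b_0:=1/(8c_0^3)$, $\ a\in[b^{1/2},b^{1/3}]$ and $w\in[1,(a/b)^2]$;
- orthonormal vectors $e,u_0,\dots,u_n\in\mathbb R^m$;
- disjoint finite sets $Z_1,\dots,Z_n\subset\mathbb Z$;
- smooth weights $\vartheta_i:\mathbb R\to[0,1]$, with $\vartheta_i=1$ on each cell $[j,j+1]$, $j\in Z_i$.

We call $(Z_i,\vartheta_i,u_i)$ a *gate*. For every $t$, we require
$$\sum_{i=1}^n|Z_i|\,\big(|\vartheta_i'(t)|+|\vartheta_i''(t)|\big)\le\tfrac14,\qquad\#\{i:t\in\operatorname{supp}\vartheta_i\}\le w-1.\tag{12}$$

Use the coordinates $t:=e^Tx$ and $v_i:=u_i^Tx/a$. For $i\ge1$, set
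$$B_i(t):=\sum_{j\in Z_i}S(t-j),\qquad X_i(y):=\sum_{j=0}^{|Z_i|-1}S(y-j),\qquad g_i:=X_i(B_i(t)-v_i)-B_i(t),$$
and let $B_0:=X-\sum_{i\ge1}B_i$. Then $|g_i|\le|Z_i|$. All of $B_0',\dots,B_n'$ are nonnegative, and near any $t$ at most one is nonzero. Finally, define
$$F:=E(t)-v_0+\sum_{i=1}^n\vartheta_i(t)g_i,\qquad s:=bF,\qquad\varphi:=1+s+b\,\Gamma_2(s)E(B_0(t)-v_0),$$
$$V:=e+a\Gamma_3(s)\sum_{i=0}^nB_i'(t)u_i+ac_0^2(1-\Gamma_1(s))u_0,\qquad h:=-\varphi\,\frac V{\|V\|}.\tag{13}$$

**Lemma 3.1.** *Let $\sigma_h:=b/(6c_0^2)$. The mapping (13) is smooth, $\|h(0)\|=1$, and the following hold with an absolute constant $C_1\ge1$:*

*(i) $h^T\nabla h\,h\ge\sigma_h\|h\|^2$ on $\mathbb R^m$;*

*(ii) $\|\nabla h\|\le C_1\sigma_ha\sqrt w/b$, and $\nabla h$ is Lipschitz with constant $C_1\sigma_h^2/(a^2b)$;*

*(iii) suppose that a point $x$ and a set $\mathcal I\subset\{1,\dots,n\}$ satisfy*
$$\lfloor t\rfloor\in\bigcup_{i\in\mathcal I}Z_i,\qquad|v_i|<\tfrac14\ \ \forall i\in\{0,\dots,n\}\setminus\mathcal I,\qquad\sum_{i\in\mathcal I}|Z_i|\vartheta_i(t)\le\frac1{8b}.$$
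*Then $\|h(x)\|\ge3/4$ and, in a neighbourhood of $x$,*
$$\varphi=1+b\Big(E(t)+\sum_{i\in\mathcal I}\vartheta_ig_i\Big),\qquad V=e+a\sum_{i\in\mathcal I}B_i'(t)u_i.\tag{14}$$

*Proof.* We have $1\le\|V\|\le3c_0^2$, so $h$ is smooth. At $x=0$ every $B_i$ is an integer, which gives $g_i=0$ and $\varphi=1$.

To prove Assertion (i), let a dot denote the derivative along $V$, and put $\gamma:=c_0^2(1-\Gamma_1)$. Then $\dot t=1$, $\dot v_0=\Gamma_3B_0'+\gamma$, and $\dot v_i=\Gamma_3B_i'$ for $i\ge1$. Since $\vartheta_iB_i'=B_i'$,
$$\dot F=-1-\gamma+\sum_{i\ge1}\vartheta_i'g_i+(1-\Gamma_3)\Big[B_0'+\sum_{i\ge1}X_i'(B_i-v_i)B_i'\Big].$$
The first sum has absolute value at most $1/4$ by (12), and the bracket lies in $[0,c_0^2]$.

If $|s|>2$, then $\Gamma_1=\Gamma_2=0$ nearby, so $\dot\varphi/b=\dot F\le-3/4$. If $|s|\le2$, then $\Gamma_3=1$ and
$$\dot\varphi/b=(\dot F-\gamma\Gamma_2E')+b\,\Gamma_2'E\,\dot F\le-\tfrac34+bc_0\big(\tfrac54+c_0^2\big)\le-\tfrac12,$$
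where $E$ and $E'$ are evaluated at $B_0-v_0$. In both cases,
$$h^T\nabla h\,h=-\varphi^2\dot\varphi/\|V\|\ge\sigma_h\varphi^2.$$

For Assertion (ii), let $C$ denote absolute constants. As a function of $(t,v)$, $F$ has at most $w+1$ nonzero first partial derivatives at each point, all bounded by $C$. Its Hessian has norm at most $C$. Indeed, the $v$-block is diagonal with bounded entries. The absolute values of the entries involving $t$ have a bounded sum, by (12) and because only one $B_i$ varies near any $t$.

The linear map $x\mapsto(t,v)$ has norm $1/a$. Therefore
$$\|\nabla s\|\le Cb\sqrt w/a\le C,\qquad\|\nabla^2s\|\le Cb/a^2\le C.$$
By the product and chain rules, $\varphi$ obeys the same bounds, and the first two derivatives of $V/\|V\|$ have norm at most $Ca$. The latter derivatives vanish where $|s|>3$, while $|\varphi|\le5$ elsewhere. It follows that
$$\|\nabla h\|\le C(b\sqrt w/a+a)\le Ca\sqrt w,\qquad\|D^2h\|\le C(b/a^2+a)\le Cb/a^2,$$
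which proves Assertion (ii).

Under the hypotheses of Assertion (iii), every $B_i$ with $i\notin\mathcal I$ is a constant integer near $t$. Near $x$ we thus have $g_i=0$ for $i\ge1$ outside $\mathcal I$, and $E(B_0-v_0)=v_0$. Moreover, $|s|\le\frac54b+\frac18<\frac14$ at $x$, so all $\Gamma_j$ equal one nearby. This gives (14) and $\varphi(x)\ge3/4$. ∎

We will use the following rescaling. Given $\rho,\hat\sigma>0$, put $\lambda:=\rho\sigma_h/\hat\sigma$ and $\hat h(x):=\rho\,h((x-x_0)/\lambda)$. Then $\|\hat h(x_0)\|=\rho$, and $\hat h$ satisfies (3) on $\mathbb R^m$ with modulus $\hat\sigma$. Furthermore,
$$\frac{\rho\,\mathrm{Lip}(\nabla\hat h)}{\hat\sigma^2}\le\frac{C_1}{a^2b},\qquad\frac{\sup\|\nabla\hat h\|}{\hat\sigma}\le\frac{C_1a\sqrt w}b.\tag{15}$$

**Theorem 3.2.** *There are absolute constants $c,K_*>0$ with the following property. Let $\delta\in\,]0,1]$ and $L,\sigma,\rho>0$ satisfy $K:=K(\rho)\ge K_*$, and let $N\le cK^{3/5}$.*

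*(i) For every deterministic method in dimension $m\ge2N+2$ and every $x_0$, there is a smooth $h$ with bounded gradient, satisfying (H1), (H2) and $\|h(x_0)\|=\rho$, such that $\|h\|\ge3\rho/4$ at the first $N$ queries. This mapping satisfies (3) on all of $\mathbb R^m$ with modulus $\sigma\rho^{1-\delta}$.*

*(ii) For sufficiently large $m$, the same conclusion holds with probability at least $9/10$ for every randomised method whose queries stay within distance $K^{1/6}\rho^\delta/\sigma$ of $x_0$.*

For comparison with the radius in (ii), Proposition 2.1 places a zero within distance $\rho^\delta/(\sigma\delta)$ of $x_0$.

*Proof.* Take $b:=(C_1/K)^{3/5}$, $a:=b^{1/3}$ and $\hat\sigma:=\sigma\rho^{1-\delta}$. Choose $K_*$ and $c$ so that $b\le b_0$ and $N\le1/(8b)$. By (15), the rescaled mapping satisfies (H1). It satisfies (H2) because $\hat\sigma r^2\ge\sigma r^{3-\delta}$ for $r\le\rho$. It therefore suffices to work with (13).

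For Assertion (i), fix $e$ and create the gates while the method runs. When a query lands in a new cell $j=\lfloor t\rfloor$, create a gate with $Z_i=\{j\}$ and $\vartheta_i\equiv1$. Choose its unit vector $u_i$ orthogonal to $e$, to the earlier directions, and to all queries so far. Answer each query using (14), where $\mathcal I$ consists of the gates created so far.

After $N$ queries, choose $u_0$ by the same rule, which is possible since $m\ge2N+2$. Condition (12) holds with $w=N+1\le1/b\le(a/b)^2$. Each query is orthogonal to $u_0$ and to all directions created after it. By Lemma 3.1(iii), the final mapping reproduces every answer, and $\|h\|\ge3/4$ at every query.

For Assertion (ii), the normalised queries lie in the ball of radius $R:=K^{1/6}/\sigma_h=\mathcal O(b^{-23/18})$. Give each cell $j$ with $|j|\le\lceil R\rceil$ its own gate, with weight one. After increasing $K_*$, we have
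$$w:=n+1\le b^{-4/3}=(a/b)^2.$$
Draw $(u_0,\dots,u_n)$ uniformly among the orthonormal frames of $e^\perp$.

Fix the random choices of the method. Consider the simulated run in which every query is answered by (14), with $\mathcal I$ the gates of the cells visited so far. Condition on the gates revealed by the first $k-1$ queries. The $k$-th query is then determined, and every unrevealed $u_i$ is uniform on the unit sphere of a subspace of dimension at least $m-N$. At this query, Chebyshev's inequality gives
$$\Pr\big(|v_i|\ge\tfrac14\big)\le\frac{16R^2}{a^2(m-N)}.$$
There are at most $N(n+1)$ such events, so for large $m$ their union has probability at most $1/10$. Outside this union, Lemma 3.1(iii) shows that the simulated and true runs coincide and that all residuals are at least $3/4$. Averaging over the random choices of the method, and then selecting a frame, completes the proof. ∎

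Since (14) holds in a neighbourhood of each query, access to higher derivatives would not change the theorem.

Let $N(\varepsilon)$ be the optimal deterministic number of evaluations, in the worst case over all dimensions and all pairs $(h,x_0)$ satisfying (H1), (H2) and $\|h(x_0)\|\le r_0$. Theorem 2.3, together with Theorem 3.2 for $\rho=r_0$ and $\rho=2\varepsilon$ respectively, gives the following.

**Corollary 3.3.** *Fix $\delta\in\,]0,1]$. Then:*

*(i) $N(r_0/2)=\Theta(K(r_0)^{3/5})$ as $K(r_0)\to\infty$;*

*(ii) if $\delta<1/2$ and $L,\sigma,r_0$ are fixed, then $N(\varepsilon)=\Theta\big((L/\sigma^2)^{3/5}\varepsilon^{-3(1-2\delta)/5}\big)$ as $\varepsilon\to0$.*

## 4 Mappings with a bounded gradient

The complexity estimates of [1] also involve a bound $L_0$ on $\|\nabla h\|$. We now determine when such a bound helps. Let $\delta=1$, $\|h(x_0)\|=\rho$ and $\|\nabla h\|\le L_0$ on $\mathbb R^m$, and put
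$$K:=L\rho/\sigma^2,\qquad\kappa:=L_0/\sigma,\qquad Q:=\min\{K^{3/5},\,(K\kappa^2)^{1/3},\,\kappa^2\}.$$
The three terms attain the minimum for $K\le\kappa^{5/2}$, for $\kappa^{5/2}\le K\le\kappa^4$, and for $K\ge\kappa^4$, respectively.

For the lower bound, only a few gates may be active at any point. We achieve this by merging crowded cells into blocks, an idea borrowed from density control in sparse tables [6].

**Theorem 4.1.** *Consider the mappings above that satisfy (H1) and (H2), with $K,\kappa\ge1$.*

*(i) Given $L,\sigma,L_0$, a deterministic method halves the residual in $\mathcal O(Q)$ evaluations.*

*(ii) For each integer $p\ge1$ there are $c_p,Q_p>0$ with the following property. If $Q\ge Q_p$, $N\le c_pQ^{p/(p+1)}$ and $m\ge3N+2$, then every deterministic method has $\|h\|\ge3\rho/4$ at its first $N$ queries on some such mapping. This mapping satisfies (3) on $\mathbb R^m$.*

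*Proof.* Let $x\in\mathcal L(x_0)$, $r:=\|h(x)\|$ and $\hat x:=x-\tau h(x)$. The flow $z$ starting at $x$ satisfies
$$\|h(z(\tau))\|\le e^{-\sigma\tau}r,\qquad\|z(\tau)-\hat x\|\le L_0\tau^2r/2.$$
Using $\sigma\le L_0$ and Proposition 2.1(ii), we obtain
$$\|h(\hat x)\|\le(1-\sigma\tau+L_0^2\tau^2)r,\qquad\|h(T(\hat x))\|\le\big(e^{-\sigma\tau}+\tfrac14K\kappa^2(\sigma\tau)^4\big)r.\tag{16}$$
For $\tau=\sigma/(2L_0^2)$, the first factor equals $1-1/(4\kappa^2)$. For $\sigma\tau=(K\kappa^2)^{-1/3}$, the second is at most $1-\frac14(K\kappa^2)^{-1/3}$. Taking the best of these two iterations and LMPC proves Assertion (i).

For Assertion (ii), define $b$ and $a$ by
$$b^{-1-1/p}=Q/C_1^2,\qquad a^2=\max\{b,\,C_1/(Kb)\}.$$
For large $Q$ we have $b\le b_0$. Also $b^{-5/3}\le K/C_1$, so $a\le b^{1/3}$. Let $q$ be the largest integer for which $M:=\lceil12c_0\rceil pq$ satisfies $M^p\le1/(8b)$. For suitable $Q_p$ and $c_p$, we have $q\ge2$ and $N<q^p$.

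For $0\le l\le p$, the *blocks of level $l$* are the intervals $[jM^l,(j+1)M^l[$ with $j\in\mathbb Z$. Initially all blocks are closed. When a query lands outside every open block, open its cell. Then, working upwards, open each ancestor that now has $q$ open children.

No descendant of an open block is opened later, so every block has at most $q$ open children. An open block of level $l$ contains at least $q^l$ queries. Hence no block of level $p$ is opened, and at most $2N$ blocks are opened in total.

Opening a block of level $l$ creates a gate. Its set $Z_i$ consists of the cells of the block not assigned earlier, and $u_i$ is chosen as in Theorem 3.2(i). If the parent block begins at $\alpha$, its weight is
$$\vartheta_i(t):=S\Big(1+\frac{t-\alpha}{M^{l+1}}\Big)\,S\Big(2-\frac{t-\alpha}{M^{l+1}}\Big).$$
This weight equals one on the parent and is supported in the parent and its two neighbours. Each $t$ therefore lies in the supports of at most $3q$ weights per level. Consequently,
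$$\sum_i|Z_i|(|\vartheta_i'|+|\vartheta_i''|)\le\frac{3pqc_0}M\le\frac14,\qquad\sum_i|Z_i|\vartheta_i\le6qM^{p-1}\le\frac1{8b}.$$
Thus (12) holds with $w=3pq+1\le M\le b^{-1/p}\le(a/b)^2$.

Answer the queries by (14), and choose $u_0$ at the end as before. This is possible since $m\ge3N+2$. By Lemma 3.1(iii), the answers are consistent with the final mapping and all residuals are at least $3/4$.

Finally, rescale with $\hat\sigma=\sigma$. The first bound in (15) is at most $K$ by the choice of $a$. The square of the second is at most
$$C_1^2a^2b^{-2-1/p}=\max\{C_1^2b^{-1-1/p},\ C_1^3b^{-3-1/p}/K\}\le\max\{Q,\,Q^3/K\}\le\kappa^2.$$
The rescaled mapping therefore belongs to the required class. ∎

If (3) holds on $\mathbb R^m$, then the first inequality in (16) holds at every $x$. By the Cauchy–Schwarz inequality, it implies (2) with modulus $\sigma/2$ and $\bar\tau=\sigma/(2L_0^2)$. All our hard mappings are therefore strongly duplomonotone in the original sense of [2].

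## 5 Conclusion and further research

For strongly duplomonotone mappings with Lipschitz gradient, the dimension-free deterministic cost of halving the residual is of order $K^{3/5}$. Two evaluations per iteration, used in a predictor and a Levenberg–Marquardt corrector, attain this order. A bound on the gradient lowers the exponent only when $K>\kappa^{5/2}$.

Several questions remain open. We have not shown that the logarithmic factors in Theorem 2.3 are necessary. Our lower bounds do not cover bounded level sets, a prescribed large $\bar\tau$ in (2), or randomised methods with unrestricted queries. Finally, LMPC uses the constants $L$, $\sigma$ and $\delta$ and has not been tested numerically. An adaptive version would be needed for the biochemical models of [1].

## References

1. M. Ahookhosh, R. M. T. Fleming, P. T. Vuong. Finding zeros of Hölder metrically subregular mappings via globally convergent Levenberg–Marquardt methods. arXiv:1812.00818, 2018.
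2. F. J. Aragón Artacho, R. M. T. Fleming. Globally convergent algorithms for finding zeros of duplomonotone mappings. *Optim. Lett.* 9 (2015), 569–584.
3. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).
4. D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29 (2019).
5. M. Hochbruck, A. Ostermann. Exponential integrators. *Acta Numer.* 19 (2010).
6. A. Itai, A. G. Konheim, M. Rodeh. A sparse table implementation of priority queues. *Proc. ICALP*, 1981.
7. R. Jiang, T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.
8. B. Z. Kacewicz. How to increase the order to get minimal-error algorithms for systems of ODE. *Numer. Math.* 45 (1984).
9. R. D. C. Monteiro, B. F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.* 22 (2012).
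10. A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
11. Yu. Nesterov. Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optim. Methods Softw.* 22 (2007).
12. N. Yudin, A. Gasnikov. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
13. H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.
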